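# Shift density estimation after curve alignment: the exact price of aligning first

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many noisy copies of one pulse are recorded, each with a random delay, and the density of the delays is wanted. The usual procedure estimates the individual delays and then works with these estimates. We determine what this loses at a fixed noise level. If the Fourier coefficients of the pulse decay like $k^{-\beta}$ and the density has Sobolev smoothness $r$, then $M$ raw curves give a mean integrated squared error $O(M^{-2r/(2r+2\beta+1)})$. We show that the minimax risk after the best possible shift-equivariant alignment is asymptotic to an explicit constant times $(M\log M)^{-2r/(2r+2\beta+2)}$. Alignment therefore makes the problem harder by half a derivative, and no later deconvolution repairs the loss. Aligning the curves jointly, in blocks of any size, does not even improve the constant.

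## I. Introduction

This paper concerns the observation of $M$ periodic signals
$$dy_j(t)=s(t-\theta_j)\,dt+\varepsilon\,dW_j(t),\qquad t\in[0,2\pi],\quad j=1,\dots,M,\tag{1}$$
where the $W_j$ are independent Brownian motions and the shifts $\theta_j$ are drawn independently from an unknown density $f$. To estimate $f$ from ECG and neural recordings, Trigano, Isserles and Ritov [1] form blocks of curves, align each block with a common reference curve, and pass the estimated shifts to a density estimator. They remark that, if the noise in each curve does not vanish, the result is $f$ convolved with an error distribution. This suggests adding a deconvolution step, and raises the question studied here: *if the blocks, the alignment criterion and the last step are all chosen in the best way, are the estimated shifts as good as the curves?*

We prove that they are not, and we find the exact asymptotic risk of the best such procedure.

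The closest earlier result is that of Castillo and Loubes [2]. They show that a plug-in estimator keeps the classical density estimation rate when the noise per curve vanishes fast enough relative to $M$. At fixed noise the individual shifts cannot be estimated consistently [3], but this does not say how much their estimates reveal about $f$. Bontemps and Gadat [4] give logarithmic upper and lower bounds for estimating $f$ from the raw curves over Sobolev classes of pulses. We know of no earlier lower bound that separates procedures which align from those which do not.

The change of exponent that we find also occurs under communication constraints [5], [6]. Those bounds do not apply here, because an alignment algorithm sees all the curves and returns real numbers of unlimited precision. Our obstruction comes from symmetry. The logarithm in our rate is related to the "Einstein from noise" effect: pure noise aligned with a template acquires the shape of that template [7].

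Section II defines the procedures. Section III gives three propositions and derives the main theorem from them. Section IV compares the result with estimators that do not align. The propositions are proved in the appendix.

## II. Estimation of the shift density from estimated shifts

### A. Assumptions

Integrals, densities, convolutions and Fourier coefficients $\varphi_k=\int\varphi(u)e^{-iku}du$ refer to the uniform probability measure on the circle. After division by the fixed noise level, (1) becomes
$$Y_{j,k}=c_ke^{-ik\theta_j}+\xi_{j,k},\qquad k\ge1 .$$
The $c_k$ are proportional to the Fourier coefficients of $s$. The $\xi_{j,k}$ are independent circular Gaussian variables with $\mathbb E|\xi_{j,k}|^2=1$, independent of the shifts. We assume:

**(H-1)** $f$ belongs to the set $\mathcal F$ of densities with $\sum_{k\neq0}|k|^{2r}|f_k|^2\le L^2$, where $r>1/2$ and $L>0$.

**(H-2)** $\limsup_k k^\beta|c_k|\le\kappa$, where $\beta>1$ and $\kappa>0$.

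These suffice for the lower bound. For upper bounds we add:

**(H-3)** No $c_k$ vanishes, and $k^\beta|c_k|\to\kappa$.

Let $Q$ be the law of a pure noise sequence, $P_f$ the law of one observed sequence, and $P_1$ this law for uniform shifts. Put
$$X_y(u)=2\operatorname{Re}\sum_{k\ge1}\bar c_ky_ke^{iku},\qquad \ell_y=e^{X_y-\|c\|^2},\qquad \pi_y=\frac{\ell_y}{\int\ell_y}.$$
Thus $\ell_y$ is the likelihood of the shift and $\pi_y$ is its posterior density under a uniform prior. We have $dP_f/dQ=\int f\ell_y$ and $dP_f/dP_1=\int f\pi_y$. The risk will involve the mean height of the posterior peak,
$$\gamma=\mathbb E_{P_1}\|\pi_Y\|_\infty=\mathbb E_Q\|\ell_Y\|_\infty .$$

### B. Alignment rules

Let $\tau_uy=(e^{-iku}y_k)_{k\ge1}$ denote a shifted sequence. Let $\omega$ be any auxiliary variable that is independent of the data and whose law does not depend on $f$. It may contain a reference curve and a random seed.

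An *alignment rule* is a measurable map $\hat\theta=(\hat\theta_1,\dots,\hat\theta_M)$ such that
$$\hat\theta_j(\tau_{u_1}y_1,\dots,\tau_{u_M}y_M;\omega)=\hat\theta_j(y_1,\dots,y_M;\omega)+u_j \pmod{2\pi}.\tag{2}$$
In words, delaying a curve delays its estimate by the same amount and leaves the others unchanged. A *single-curve rule* computes $\hat\theta_j$ from $Y_j$ and an independent seed of its own.

*Remark II.1.* The criterion of [1] involves only the reshifted curves, their periodograms and the reference curve. Its minimizer therefore satisfies (2) for every block size and every choice of weights, provided ties are broken equivariantly. The same holds for matched filtering and for alignment of maxima.

We also allow *side information* $U$: any statistic of at most $M^{4/5}$ bits that is unchanged when the curves are shifted separately. This is enough to hold $\sqrt M$ Fourier coefficients of the aligned average and of the mean periodogram, to polynomial precision. The quantity of interest is
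$$\mathcal R_M=\inf_{\hat\theta,\,U,\,\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f(\hat\theta,U,\omega)-f\|_2^2 .$$
All three stages may use the true pulse. A lower bound on $\mathcal R_M$ thus also holds when the pulse is unknown.

Write $\phi_j=-\arg Y_{j,1}$, $O_j=\tau_{-\phi_j}Y_j$ and $O=(O_1,\dots,O_M)$. By (2), every rule has the form $\hat\theta_j=\phi_j+t_j(O,\omega)$. Likewise, $U$ is a function of $(O,\omega)$.

**Lemma II.1.** *The $O_j$ are i.i.d., and their law does not depend on $f$. Given $(O,\omega)$, the $\hat\theta_j$ are independent with densities $f*p_j$, where $p_j(u)=\pi_{O_j}(t_j-u)$.*

*Proof.* Since $P_1$ is shift invariant, under $P_1$ the phase $\phi_j$ is uniform and independent of $O_j$. The likelihood ratio $dP_f/dP_1$ equals $\int f(x)\pi_{O_j}(x-\phi_j)\,dx$, which integrates to one in $\phi_j$. It is therefore the conditional density of $\phi_j$ under $P_f$, and the law of $O_j$ is unchanged. Adding $t_j$ gives the claim. ∎

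In particular, a single-curve rule has error density $g=\mathbb Ep_j$, and its output has density $f*g$.

## III. Theoretical aspects

Set $\rho=r+\beta+1$ and define the cutoff frequency
$$K=\left\lfloor\left(\frac{(\beta+1)\rho}{4r}\,L^2\kappa^2\gamma^2M\log M\right)^{1/(2\rho)}\right\rfloor .$$
We also put
$$R^*=\frac{\rho L^2}{\beta+1}K^{-2r},\qquad N=\kappa^2\gamma^2M\log K,\qquad b=\frac{\rho L^2}{2}K^{-2r-\beta-1},\qquad w_k=\bigl(1-(k/K)^r\bigr)_+ .$$
Comparing sums with integrals gives
$$\sum_{k\le K}k^\beta w_k\sim bN,\qquad 2b\sum_{k\le K}k^\beta\sim R^*,\qquad L^2K^{-2r}+2b^2N\sim R^* .\tag{3}$$
Fix $a\in(0,1)$, and let
$$B=\{k: aK\le k<K\},\qquad \|\varphi\|_B^2=\sum_{k\in B}k^{2\beta}|\varphi_k|^2 .$$
Limits are taken as $M\to\infty$. Constants and $o(\cdot)$ terms may depend on the fixed parameters, including $a$, but never on the rule.

### A. Heuristic argument

The information that a curve carries about the band $B$ lies in the vector $(k^\beta\pi_{Y,k})_{k\in B}$. This vector resembles white noise and has squared length of order $K$.

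By Lemma II.1, an alignment can only choose a translate of this vector, and the error density is the average of the chosen translates. There are about $K$ essentially different translates. The best of them has a component of order $\sqrt{\log K}$ in a prescribed direction. After averaging, a squared length of order $\log K$ remains out of $K$, which is the loss of half a derivative.

The next two subsections make this precise and show that coordinating the choices across curves does not help.

### B. Error density of a single-curve rule

For a unit vector $v\in\mathbb C^B$, define
$$\Psi_v(y,u)=\operatorname{Re}\sum_{k\in B}v_kk^\beta\pi_{y,k}e^{iku},\qquad \Psi_v^*(y)=\max_u\Psi_v(y,u).$$
Since $p_{j,k}=e^{-ikt_j}\overline{\pi_{O_j,k}}$, we have
$$\operatorname{Re}\sum_{k\in B}\bar v_kk^\beta p_{j,k}=\Psi_v(O_j,t_j),\qquad 0\le\Psi_v^*(O_j)\le\|\pi_{O_j}\|_B=\|p_j\|_B .\tag{4}$$
Let $v^\circ$ be the positive unit vector with $(v_k^\circ)^2$ proportional to $k^\beta w_k$. Let $\hat\theta^\circ$ be the single-curve rule in which $t_j$ maximizes $\Psi_{v^\circ}(O_j,\cdot)$. It is a Pitman estimator for an oscillating loss.

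**Proposition III.1.** *Assume (H-2).*

*(i) For every $\nu\ge1$, $\ \mathbb E\|\pi_{O_1}\|_B^{2\nu}\le K^{\nu+o(1)}$.*

*(ii) $\sup_v\mathbb E\Psi_v^*(O_1)\le(\kappa\gamma+o(1))\sqrt{\log K}$.*

*(iii) Under (H-3), $\mathbb E\Psi^*_{v^\circ}(O_1)\sim\kappa\gamma\sqrt{\log K}$, and $\mathbb E\bigl[\|\pi_Y\|_\infty-\pi_Y(\hat\theta^\circ)\bigr]\to0$.*

*Proof.* See Appendix A. ∎

By (4) and (ii), the error density of every single-curve rule satisfies
$$\sum_{k\in B}k^{2\beta}|g_k|^2\le(\kappa^2\gamma^2+o(1))\log K .\tag{5}$$
Let $g^\circ$ be the error density of $\hat\theta^\circ$. By (iii), the component of $(k^\beta g_k^\circ)_{k\in B}$ along $v^\circ$ already exhausts (5). Hence, under (H-3),
$$k^\beta g_k^\circ=\kappa\gamma\sqrt{\log K}\,(v_k^\circ+e_k),\qquad \sum_{k\in B}|e_k|^2\to0 .\tag{6}$$

A second rule will handle the few frequencies that (6) does not control.

**Proposition III.2.** *Under (H-3), for large $K$ there is a single-curve rule with $|g_k|^2\ge C^{-1}k^{-2\beta}K^{-1}\log K$ for all $1\le k\le K$. The constant $C$ depends only on the pulse.*

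*Proof.* See Appendix B. ∎

### C. Joint alignment

A joint rule may produce strongly dependent errors. For densities near the uniform one, this dependence can be removed by revealing a little more data.

**Proposition III.3.** *Assume (H-2) and $r>1/2$, and fix $\omega$. Let $f=1+h$, where $h$ is a random real trigonometric polynomial with frequencies in $\pm B$ and $|h_k|\le CK^{-r-1/2}$. For every rule and every $U$, there is a function $S$ of $O$ which determines $U$ and has the following properties, with $g_j=\mathbb E[p_j\mid S]$.*

*(i) The law of $(h,S,\hat\theta)$ is within $o(1)$ in total variation of the law in which $(h,S)$ is unchanged and the $\hat\theta_j$ are conditionally independent with densities $1+h*g_j$.*

*(ii) $\sum_j\mathbb E\|g_j\|_B^2\le(1+o(1))N$.*

*Proof.* See Appendix C. ∎

### D. Exact risk of the density estimator

**Theorem III.1.** *Under (H-1) and (H-2), $\mathcal R_M\ge(1-o(1))R^*$. If (H-3) also holds, then*
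$$\boxed{\ \mathcal R_M\sim\frac{\rho L^2}{\beta+1}\left(\frac{4r}{(\beta+1)\rho\,L^2\kappa^2\gamma^2\,M\log M}\right)^{r/\rho},\qquad \rho=r+\beta+1 .\ }$$
*This value is attained asymptotically by single-curve rules without side information, followed by a linear deconvolution.*

*Proof.* We follow Pinsker's scheme [8], with the difference that the information at each frequency is itself chosen, subject to the budget $N$. Fix $\epsilon\in(0,1)$.

*Lower bound.* Let $\chi$ have a smooth compactly supported density, with $\mathbb E\chi^2<1$ and Fisher information at most $1+\epsilon$. A smoothly truncated Gaussian of variance slightly below one will do. Put $\delta_k^2=bk^\beta(K/k)^r$. For $k\in B$, let the real and imaginary parts of $h_k$ be independent copies of $\delta_k\chi/\sqrt2$. Set $h_{-k}=\bar h_k$, with all other coefficients zero.

Then $|h_k|\le CK^{-r-1/2}$, so $\|h\|_\infty\to0$ and $f=1+h$ is a density. The variable $2\sum_Bk^{2r}|h_k|^2$ has mean at most $(\mathbb E\chi^2+o(1))L^2$ and variance $O(1/K)$. Hence $f\in\mathcal F$ with probability tending to one.

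Given an estimator, project each $\hat f_k$, $k\in B$, onto the convex hull of the support of $h_k$, and call the result $\hat h_k$. The loss $2\sum_B|\hat h_k-h_k|^2$ is at most $\|\hat f-f\|_2^2$, and it is bounded by $CK^{-2r}$. At a cost $o(R^*)$ we may therefore ignore the event $f\notin\mathcal F$ and, for each fixed $\omega$, pass to the product model of Proposition III.3.

Put $J_k=\sum_j\mathbb E|g_{j,k}|^2$. In the product model $S$ is independent of $h$, and all conditional densities are $1+o(1)$. The Fisher information of $(S,\hat\theta)$ about either real coordinate of $h_k$ is thus at most $(2+o(1))J_k$. The prior information is at most $2(1+\epsilon)\delta_k^{-2}$.

The van Trees inequality [9] bounds the Bayes risk of a coordinate from below by the inverse of the sum of these two quantities. Together with $1/x\ge2z-z^2x$ for $z=bk^\beta$, it gives
$$(1+\epsilon)\,\mathbb E|\hat h_k-h_k|^2\ \ge\ \frac1{J_k+\delta_k^{-2}}\ \ge\ bk^\beta(1+w_k)-b^2k^{2\beta}J_k .$$
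Summing over $B$ and using Proposition III.3(ii) and (3), we obtain
$$(1+\epsilon)\mathcal R_M\ge2b\sum_{k\in B}k^\beta(1+w_k)-2b^2N-o(R^*)\ge\bigl(1-2a^{\beta+1}-o(1)\bigr)R^* .$$
Now let $a$ and $\epsilon$ tend to zero.

*Upper bound.* Apply the rule of Proposition III.2 to $\lfloor\epsilon M\rfloor$ curves, and $\hat\theta^\circ$ to the others. Call $k$ *good* if $k\in B$ and $|e_k|\le\epsilon v_k^\circ$. For $1\le k<K$, set
$$\hat f_k=\frac{w_k}{g_k}\times\bigl(\text{average of }e^{-ik\hat\theta_j}\bigr).$$
The average and $g_k$ refer to the curves aligned by $\hat\theta^\circ$ if $k$ is good, and to the other group otherwise. Put $\hat f_0=1$, $\hat f_{-k}=\overline{\hat f_k}$, and $\hat f_k=0$ for $k\geq K$.

The squared bias is $2\sum_{k\geq1}(1-w_k)^2|f_k|^2\le L^2K^{-2r}$.

By (3), $(v_k^\circ)^2\ge(1-o(1))k^\beta w_k/(bN)$. So by (6), the variance at a good frequency is at most $(1+o(1))(1-\epsilon)^{-3}bk^\beta w_k$. Counting both signs of $k$, the good frequencies contribute at most $(2+o(1))(1-\epsilon)^{-3}b^2N$.

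At any other frequency the variance is at most $C\epsilon^{-1}K^{-2r-1}w_k^2(k/K)^{2\beta}$, with $C$ independent of $a$. The frequencies below $aK$ therefore contribute at most $Ca\epsilon^{-1}K^{-2r}$. For the remaining $k\in B$,
$$w_k^2(k/K)^{2\beta}\le CK(v_k^\circ)^2\le CK\epsilon^{-2}|e_k|^2,$$
so these contribute $o(K^{-2r})$ by (6).

Let $M\to\infty$, then $a\to0$, then $\epsilon\to0$. The last relation in (3) gives $\limsup\mathcal R_M/R^*\le1$. ∎

## IV. Applications

### A. Comparison with estimators that do not align

Assume (H-3), and let $K_0=\lfloor M^{1/(2r+2\beta+1)}\rfloor$. The standard estimator $\hat f_k=(Mc_k)^{-1}\sum_jY_{j,k}$, $k\le K_0$, has risk
$$O\bigl(K_0^{-2r}+K_0^{2\beta+1}/M\bigr)=O\bigl(M^{-2r/(2r+2\beta+1)}\bigr).\tag{7}$$
It uses only the average of the *unaligned* curves, yet it beats $\mathcal R_M$ by a power of $M$.

The gap does not depend on knowing the pulse, at least when $r>\beta+1/2$. Fix the time origin by requiring $c_1>0$, as in [4], and use the classical bispectrum recursion (see [10]). Estimate $|c_k|^2$ by the average of $|Y_{j,k}|^2-1$. Estimate $\arg c_k$ by summing, over $l<k$, the arguments of the averages of $\bar Y_{j,1}\bar Y_{j,l}Y_{j,l+1}$, whose means are $c_1\bar c_lc_{l+1}$.

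The summands have bounded moments of every order. So for small $\eta>0$, with probability $1-O(M^{-2})$, all these averages are within $M^{\eta-1/2}$ of their means. On this event,
$$|\hat c_k/c_k-1|\le Ck^{2\beta+1}M^{\eta-1/2}=o(1),\qquad k\le K_0 .$$
Replace $c_k$ by $\hat c_k$ in $\hat f_k$, and project the result onto the unit disc. Up to a constant factor, the risk increases by $O(K_0^{(4\beta+2-2r)_+}M^{2\eta-1})$, which is negligible in (7). Thus an estimator that neither knows the pulse nor aligns beats every aligning procedure that knows the pulse.

For example, the spike $s(t)=(1-|t-1|)_+^2$ has $|c_k|$ proportional to $(k-\sin k)/k^3$. It satisfies (H-3) with $\beta=2$. For $r=3$ the raw curves give $M^{-6/11}$, whereas the best alignment gives $(M\log M)^{-1/2}$.

### B. Discussion

*Criteria with finitely many harmonics.* Suppose the rule and $U$ use only the harmonics $k\le k_0$, with $k_0$ fixed. The simulations in [1] take $k_0=75$. The output then has the same law as for the truncated pulse, which satisfies (H-2) for every $\beta$. By Theorem III.1, the worst-case risk decays more slowly than any power of $M$, whatever deconvolution is used.

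*The optimal rule.* By Proposition III.1(iii), $\hat\theta^\circ$ asymptotically maximizes the likelihood. Appendix A shows that, among the nearly maximizing shifts, it picks one where the high-frequency noise best matches a fixed template. This deliberately creates the effect studied in [7], which makes the error density as rough as (5) allows and hence easiest to deconvolve.

*Scope.* The results are asymptotic in $M$ at a fixed noise level. The shifts may lie anywhere on the circle; we do not treat the smaller class of densities supported in a known arc. The lower bound covers unknown pulses, but our construction attaining the constant uses the pulse.

## V. Conclusion

Replacing each curve by an equivariant estimate of its shift raises the degree of ill-posedness of shift density estimation from $\beta$ to $\beta+1/2$, apart from a logarithmic gain. The optimal risk depends on the pulse only through its Fourier tail and the mean height $\gamma$ of the posterior peak. It is the same whether the curves are aligned separately or jointly.

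## Appendix

### A. Proof of Proposition III.1

We use one Gaussian estimate. Let $G$ be a random trigonometric polynomial of degree at most $2K$ whose values are centered circular Gaussian variables of variance at most one. Then, uniformly in $G$,
$$\mathbb E\bigl(\|G\|_\infty/\sqrt{\log K}-1\bigr)_+^2\to0 .\tag{8}$$
Indeed, by Bernstein's inequality $\|G\|_\infty$ is at most $1+o(1)$ times the maximum of $|G|$ on a regular grid of $\lceil K\log K\rceil$ points. A union bound with $\mathbb P(|G(u)|^2>x)\le e^{-x}$ then gives (8).

*Linearization.* Work under $Q$. The variables $\zeta_k=Y_ke^{-i\arg c_k}$ are independent standard circular Gaussians, and $X(u)=2\operatorname{Re}\sum|c_k|\zeta_ke^{iku}$. Put $A=2\sum|c_k||\zeta_k|$. Since $\sum|c_k|<\infty$, we have $\mathbb E_Qe^{zA}<\infty$ for all $z$. In particular $\gamma<\infty$.

Let $m=\lfloor K/\log^2K\rfloor$ and $d=\lceil\log K\rceil$. Split $X=X^-+X^+$ into the frequencies up to $m$ and those above $m$, and set
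$$q=e^{-\|c\|^2}\sum_{n<d}\frac{(X^-)^n}{n!},\qquad \Delta=\ell-q-qX^+ .$$
The polynomial $q$ has degree at most $md=o(K)$, so it has no frequency in $B$. Moreover $\sum_l|q_l|\le e^A$, and $\|q-\ell\|_\infty\to0$ almost surely and in $L^2(Q)$. Taylor's formula gives
$$|\Delta|\le e^A\bigl[(X^+)^2+(1+A)A^d/d!\bigr].$$
Here $X^+(u)$ is Gaussian with variance $O(m^{1-2\beta})$, and $A^d/d!\le K^{-\log z}e^{zA}$ for every $z>1$. Hence, in every $L^\nu(Q)$,
$$\|\Delta\|_2=O(m^{1-2\beta})=o(K^{-\beta}),\tag{9}$$
where the last step uses $\beta>1$.

*Proof of (i).* We have $\|\ell\|_B\le K^\beta(e^A\|X^+\|_2+\|\Delta\|_2)$, which is at most $K^{1/2+o(1)}$ in every $L^\nu(Q)$. By Jensen's inequality, $e^{-\|c\|^2}\le\int\ell\le e^A$. Since $\pi=\ell/\int\ell$ and $dP_1/dQ=\int\ell$, the claim follows from the Cauchy–Schwarz inequality.

*Proof of (ii).* Changing measure from $P_1$ to $Q$ replaces $\pi$ by $\ell$ in $\Psi_v^*$. By (9), uniformly in $v$,
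$$\mathbb E\Psi_v^*=\mathbb E_Q\max_u\operatorname{Re}H(u)+o(1),$$
where
$$H(u)=\sum_{k\in B}v_kk^\beta(qX^+)_ke^{iku}=\sum_n\zeta_n\sum_{|l|\le md}q_l\,v_{n+l}\,(n+l)^\beta|c_n|\,e^{i(n+l)u}.$$
We have extended $v$ by zero outside $B$. Only indices $n\ge aK-md>m$ occur, so the $\zeta_n$ in this sum are independent of $X^-$.

For these indices, $(n+l)^\beta=(1+o(1))n^\beta$ and $n^\beta|c_n|\le\kappa+o(1)$, uniformly. By Parseval's identity, the sequence $n\mapsto\sum_lq_lv_{n+l}e^{i(n+l)u}$ has Euclidean norm at most $\|q\|_\infty$. Thus, given $X^-$, each $H(u)$ is a centered circular Gaussian with standard deviation at most $\kappa\|q\|_\infty+o(1)e^A$. Apply (8) conditionally and use $\mathbb E_Q\|q\|_\infty\to\gamma$.

*Proof of (iii).* Take $v=v^\circ$ and put $G(u)=\sum_nv_n\zeta_ne^{inu}$. The sequence $(v_n^2)$ is unimodal with maximum $O(1/K)$, so its total variation is $O(1/K)$. Hence
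$$\sum_n|v_{n+l}-v_n|^2\le\sum_n|v_{n+l}^2-v_n^2|=o(1)$$
uniformly for $|l|\le md$. Together with (H-3), this shows that $H(u)-\kappa q(u)G(u)$ has conditional standard deviation $o(1)e^A$. By (8),
$$\mathbb E_Q\|H-\kappa qG\|_\infty=o(\sqrt{\log K}).\tag{10}$$

Let $u_0$ maximize $q$, and put $u_n=u_0+n\log K/K$ for $1\le n\le m$. These points are independent of $G$ and lie within $1/\log K$ of $u_0$. Since $\ell$ is continuous and positive, $\max_n\bigl|q(u_n)-\|q\|_\infty\bigr|\to0$ in $L^2(Q)$.

Summation by parts gives $|\sum_kv_k^2e^{ikt}|\le C/(K|t|)$ for $0<|t|\le1$. So, given $X^-$, the variables $\operatorname{Re}G(u_n)$ have variance $1/2$ and pairwise covariances $O(1/\log K)$. The Sudakov–Fernique comparison with independent Gaussians yields
$$\mathbb E_Q\bigl[\max_n\operatorname{Re}G(u_n)\mid X^-\bigr]\ge(1-o(1))\sqrt{\log K}.$$
With (8) and (10), this gives $\mathbb E\Psi_v^*\ge(\kappa\gamma-o(1))\sqrt{\log K}$, which matches (ii).

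Finally, (9) and (10) now imply
$$\mathbb E_Q\bigl[\ell(\hat\theta^\circ)\operatorname{Re}G(\hat\theta^\circ)\bigr]=(\gamma+o(1))\sqrt{\log K}.$$
By (8), the left side is at most $(\mathbb E_Q\ell(\hat\theta^\circ)+o(1))\sqrt{\log K}$. Thus $\mathbb E_{P_1}\pi_Y(\hat\theta^\circ)=\mathbb E_Q\ell(\hat\theta^\circ)\to\gamma$. Both $\pi_Y(\hat\theta^\circ)$ and $\|\pi_Y\|_\infty$ are shift invariant, so the conclusion holds under every $P_f$. ∎

### B. Proof of Proposition III.2

Let $\nu=8\beta+8$ and $\mu^2=\log K/(8\nu K)$. Define
$$\Gamma_y(u)=\exp\Bigl(2\mu\operatorname{Re}\sum_{k\le K}\frac{\bar c_k}{|c_k|}y_ke^{iku}-K\mu^2\Bigr),\qquad Z_y=\int\Gamma_y .$$
Draw $\hat\theta$ from the density $1+(\Gamma_Y-Z_Y)/2$ if $Z_Y\le2$, and uniformly otherwise. This density is translated together with $Y$, so the draw can be realized as a single-curve rule.

To compute $g$, take the true shift to be zero. Then
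$$\mathbb E\Gamma_Y(u)=\exp\Bigl(2\mu\sum_{k\le K}|c_k|\cos ku\Bigr).$$
Every term of the exponential series has nonnegative Fourier coefficients, so the $k$-th coefficient is at least $\mu|c_k|$. Since $|\Gamma_{Y,k}|\le Z_Y$,
$$2|g_k|\ge\mu|c_k|-\mathbb E\bigl[Z_Y\mathbf 1\{Z_Y>2\}\bigr].\tag{11}$$

Nelson's theorem [11] states that the Ornstein–Uhlenbeck operator with correlation $(\nu-1)^{-1/2}$ is a contraction from $L^2(Q)$ to $L^\nu(Q)$. This operator maps $Z-1$ with parameter $\mu\sqrt{\nu-1}$ to $Z-1$ with parameter $\mu$.

Put $F(u)=2(\nu-1)\mu^2\sum_{k\le K}\cos ku$. Then $\int F=0$, $|F|\le\frac14\log K$ and $\int F^2=O(\log^2K/K)$. For large $K$ it follows that
$$\|Z-1\|_{L^\nu(Q)}^2\le\int(e^F-1)\le K^{1/4}\int F^2\le K^{-1/2}.$$
The law of $Y$ has density $\ell(0)\in L^2(Q)$, and $Z^2\le4(Z-1)^\nu$ when $Z>2$. By Cauchy–Schwarz, the last term of (11) is $O(K^{-\nu/8})=O(K^{-\beta-1})$. Under (H-3), this is $o(\mu|c_k|)$ uniformly for $k\le K$. ∎

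### C. Proof of Proposition III.3

The idea of removing dependence by conditioning on a few coordinates is taken from [12], [13]. We write $I$ for mutual information, and use Pinsker's inequality in the form $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$.

Since $2\rho>5$, we can choose $\eta\in(0,1)$ with $5+5\eta<2\rho$. We have $M\asymp K^{2\rho}/\log K$, and $\|h\|_\infty\le1/2$ for large $K$. For every real $\varphi$,
$$\|h*\varphi\|_2^2\le C\frac KM\|\varphi\|_B^2 .\tag{12}$$

*Choice of $S$.* Let $W=(h,\hat\theta)$. By Lemma II.1, $O$ is independent of $h$. Comparing the conditional law of $\hat\theta$ with the uniform law, and using (12) and Proposition III.1(i), we get
$$I(O;W)=I(O;\hat\theta\mid h)\le\sum_j\mathbb E\|h*p_j\|_2^2\le K^{2+\eta}.\tag{13}$$

Round $t_j$ to a regular grid of $K^3$ points, call the result $\tilde t_j$, and put $V_j=(O_j,\tilde t_j)$. For a deterministic set $D$ of indices, let $S=(U,(V_j)_{j\in D})$. Start with $D=\emptyset$. As long as some $j$ has $I(V_j;W\mid S)>K^{-2-2\eta}$, add that $j$ to $D$.

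Each step increases $I(S;W)$ by more than $K^{-2-2\eta}$, and $I(S;W)\le I(O;W)$. By (13), the process ends with
$$|D|\le K^{4+3\eta},\qquad I(V_j;W\mid S)\le K^{-2-2\eta}\quad\text{for all }j.\tag{14}$$

*Proof of (i).* Let $E_j$ be the event $\|\pi_{O_j}\|_B^2>K^{1+\eta}$. By Proposition III.1(i) with large $\nu$,
$$\mathbb E\bigl[\|\pi_{O_j}\|_B^2\mathbf 1_{E_j}\bigr]=O(K^{-2}).\tag{15}$$
The function $\tilde p_j(u)=\pi_{O_j}(\tilde t_j-u)\mathbf 1_{E_j^c}$ is determined by $V_j$. It satisfies $\|\tilde p_j\|_B^2\le K^{1+\eta}$ and $\mathbb E\|p_j-\tilde p_j\|_B^2=O(K^{-2})$. Pinsker's inequality and (14) therefore give
$$\mathbb E\bigl\|\mathbb E[p_j\mid S,W]-g_j\bigr\|_B^2\le C\bigl(K^{1+\eta}I(V_j;W\mid S)+K^{-2}\bigr)\le CK^{-1-\eta}.$$
By Jensen's inequality, the same bound holds with $\mathbb E[p_j\mid S,W]$ replaced by
$$g_j'=\mathbb E[p_j\mid S,h,\hat\theta_1,\dots,\hat\theta_{j-1}].$$

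By Lemma II.1, the density of $\hat\theta_j$ given $(S,h,\hat\theta_1,\dots,\hat\theta_{j-1})$ is $1+h*g_j'$. Apply the chain rule, and bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. By (12), the divergence between the two laws in (i) is at most
$$2\sum_j\mathbb E\|h*(g_j'-g_j)\|_2^2\le CK^{-\eta}\to0 .$$

*Proof of (ii).* The indices in $D$ contribute at most $|D|K^{1+\eta}=o(M)$.

For the other indices, note that $S$ consists of $(O_j)_{j\in D}$ and a discrete part. Since the $O_j$ are independent,
$$\sum_{j\notin D}I(O_j;S)\le I\bigl((O_j)_{j\notin D};S\bigr)\le M^{4/5}+3|D|\log K=o(M/K^{1+\eta}).\tag{16}$$
By (4),
$$\begin{aligned}\|g_j\|_B&\le\sup_v\mathbb E[\Psi_v^*(O_j)\mid S]\\ &\le\sup_v\mathbb E\Psi_v^*(O_j)+K^{(1+\eta)/2}\|P_{O_j\mid S}-P_{O_j}\|_1+\mathbb E\bigl[\|\pi_{O_j}\|_B\mathbf 1_{E_j}\mid S\bigr].\end{aligned}$$
The first term is at most $(\kappa\gamma+o(1))\sqrt{\log K}$ by Proposition III.1(ii). Summed over $j\notin D$, the mean squares of the second term are $o(M)$ by Pinsker's inequality and (16). Those of the third term are $o(M)$ by (15). Minkowski's inequality gives $\sum_j\mathbb E\|g_j\|_B^2\le(1+o(1))N$. ∎
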